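\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\title[Infinite horizon problems on time scales: a short proof]{A short proof
of the necessary optimality conditions for infinite horizon
variational problems on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short proof of the Euler--Lagrange equations and the transversality
condition of Dryl and Torres for infinite horizon problems on time scales
whose Lagrangian contains a nabla indefinite integral. Only the first of their
three hypotheses on limits is needed. It makes a weak maximizer stationary on
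every finite horizon, with the right endpoint free, and a single variation
then yields both conclusions.
\end{abstract}

\maketitle

% --------------------------------

\section{Introduction}

Time scales allow continuous and discrete variational problems to be
treated together \cite{Bohner,BP1,BP2}. When the horizon is infinite,
the delicate necessary condition is transversality, which can fail
\cite{Halkin} and therefore requires additional hypotheses
\cite{Kamihigashi,OCN}. We study the problem
\begin{equation}
\label{eq:problem}
\int_a^\infty L\left(t,x^\rho(t),x^\nabla(t),z(t)\right)\nabla t
\longrightarrow \max, \qquad x(a)=x_a,
\end{equation}
in which
\begin{equation}
\label{eq:z}
z(t)=\int_a^t g\left(\tau,x^\rho(\tau),x^\nabla(\tau)\right)\nabla\tau .
\end{equation}
Extending \cite{MMT,MT1}, Dryl and Torres \cite[Theorem~3.4]{DT} obtained
Euler--Lagrange equations and a transversality condition for
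\eqref{eq:problem} under three hypotheses, recalled below as (H1)--(H3).
Their proof moves a derivative through a limit and an infimum. It then applies
an infinite horizon fundamental lemma, proved by cases on the local structure
of the time scale, and finally uses a special variation for transversality.
In the related higher-order result \cite{MT2} the fundamental lemma is treated
by the method of du Bois-Reymond, but the three hypotheses and the interchange
of limits remain.

Our proof interchanges no limits at infinity and needs no infinite horizon
fundamental lemma. Two inequalities show that, under (H1) alone, the first
variation vanishes on \emph{each finite horizon} $[a,T]$. One variation turns
this into an integral identity. The derivative of the identity is the
Euler--Lagrange equation, and its value at $T$ gives transversality.

The tools are classical. Comparing an infimum with a function that touches it
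is the argument behind the envelope theorem \cite[Theorem~1]{MS}. Choosing a
variation that produces the integral of a square is the idea of
du Bois-Reymond, used on time scales in \cite{Bohner,MT2}. For a finite
horizon, the integral form of the equations and natural boundary conditions
appear in \cite[Remark~20 and Theorem~21]{MT1}. Our contribution is the
reduction to finite horizons, which we have not seen elsewhere. None of the
results just mentioned is assumed below.

Section~\ref{sec:prelim} recalls the rules of nabla calculus that we use.
Section~\ref{sec:main} proves the main result (Theorem~\ref{thm:main}) and ends
with two corrections to \cite{DT}. If $a$ is not a dense point, the
Euler--Lagrange equations can fail at $a$ and $\sigma(a)$, so these points,
and only these, must be omitted (Example~\ref{ex:endpoint}). The companion
statement \cite[Theorem~3.5]{DT} is false as printed (Example~\ref{ex:second}),
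and Corollary~\ref{cor:integral} replaces it.

% --------------------------------

\section{Preliminaries}
\label{sec:prelim}

Let $\T$ be a time scale, that is, a nonempty closed subset of $\R$.
Intervals are always intersected with $\T$.

\begin{definition}[e.g., Chapter~3 of \cite{BP2}]
The jump operators are $\sigma(t)=\inf\{s\in\T:s>t\}$ and
$\rho(t)=\sup\{s\in\T:s<t\}$, with value $t$ when the set is empty.
We write $\nu(t)=t-\rho(t)$ and $f^\rho=f\circ\rho$. A point $t$ is
left-dense if $\rho(t)=t$ and left-scattered otherwise. Right-dense and
right-scattered points are defined likewise with $\sigma$, and $t$ is dense if
$\rho(t)=t=\sigma(t)$. Removing from $\T$ its right-scattered minimum,
if it has one, gives $\T_\kappa$.
\end{definition}

\begin{definition}[e.g., Chapter~3 of \cite{BP2}]
A function $f$ has nabla derivative $f^\nabla(t)$ at $t\in\T_\kappa$ if,
for each $\delta>0$,
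\[
\left|f(\rho(t))-f(s)-f^\nabla(t)(\rho(t)-s)\right|\le\delta\,|\rho(t)-s|
\]
for all $s$ in some neighborhood of $t$. The class $C_{ld}$ of ld-continuous
functions consists of those that are continuous at left-dense points and have
finite right limits at right-dense points. We write $f\in C^1_{ld}$ when
$f^\nabla$ exists on $\T_\kappa$ and is ld-continuous.
\end{definition}

A function defined only on $\T_\kappa$ is extended to $\T$ by zero.
This affects neither ld-continuity nor any integral.

\begin{theorem}[e.g., Section~8.4 of \cite{BP1} and Chapter~3 of \cite{BP2}]
\label{thm:calculus}
The following rules hold.
\begin{enumerate}
\item If $f^\nabla(t)$ exists, then $f$ is continuous at $t$. The derivative
equals $(f(t)-f^\rho(t))/\nu(t)$ if $t$ is left-scattered, and
$\lim_{s\to t}(f(t)-f(s))/(t-s)$ if $t$ is left-dense.
\item The nabla derivative is linear, and
$(fh)^\nabla=f^\nabla h+f^\rho h^\nabla=f^\nabla h^\rho+fh^\nabla$
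for nabla differentiable $f$ and $h$.
\item If $f$ is continuous, then $f$ and $f^\rho$ belong to $C_{ld}$.
\item Each $f\in C_{ld}$ is the nabla derivative of some $F$, and
$\int_r^s f\,\nabla t:=F(s)-F(r)$. If $f\ge0$, then $F$ is nondecreasing.
\item For $f\in C_{ld}$ and $t\in\T_\kappa$, one has
$\int_{\rho(t)}^t f\,\nabla\tau=\nu(t)f(t)$.
\end{enumerate}
\end{theorem}

We note two consequences, for $a<T$ in $\T$ and $f\in C_{ld}$.
First, let $F(t)=\int_t^T f\,\nabla\tau$ and let $h\in C^1_{ld}$ satisfy
$h(a)=0$. Since $Fh$ vanishes at $a$ and at $T$, integrating the two
product rules gives
\begin{equation}
\label{eq:parts}
\int_a^T fh\,\nabla t=\int_a^T F^\rho h^\nabla\,\nabla t,
\qquad
\int_a^T fh^\rho\,\nabla t=\int_a^T Fh^\nabla\,\nabla t .
\end{equation}
Second,
\begin{equation}
\label{eq:square}
\int_a^T|f|^2\,\nabla t=0
\quad\Longrightarrow\quad f=0\ \text{ on }\ ]a,T].
\end{equation}
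Indeed, the nondecreasing function $t\mapsto\int_a^t|f|^2\,\nabla\tau$ is then
zero on $[a,T]$, so by item~1 its nabla derivative $|f|^2$ is zero on $]a,T]$.

% --------------------------------

\section{Main Results}
\label{sec:main}

From now on $\sup\T=+\infty$, $a\in\T$, $x_a\in\R^n$, and $T,T'$ denote
points of $]a,+\infty[$. The real functions $L(t,u,v,w)$ and $g(t,u,v)$ are,
for each $t$, continuously differentiable in $u,v\in\R^n$ and $w\in\R$.
Their partial derivatives in $u$, $v$, $w$ carry the subscripts $x$, $v$, $z$,
respectively. For $x\in C^1_{ld}(\T,\R^n)$ we put
$L[x](t)=L(t,x^\rho(t),x^\nabla(t),z(t))$, with $z$ given by \eqref{eq:z}.

\begin{definition}
A function $x\in C^1_{ld}(\T,\R^n)$ with $x(a)=x_a$ is an admissible path.
A function $p\in C^1_{ld}(\T,\R^n)$ with $p(a)=0$ is a variation.
\end{definition}

\begin{definition}[\cite{Brock,DT}]
\label{def:weak}
An admissible path $x_\star$ is a weak maximizer of \eqref{eq:problem} if
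every admissible path $x$ satisfies
\[
\lim_{T\to\infty}\inf_{T'\ge T}\int_a^{T'}
\left(L[x]-L[x_\star]\right)\nabla t\le0 .
\]
\end{definition}

Fix a weak maximizer $x_\star$. All partial derivatives below are evaluated
along $x_\star$ and regarded as functions of $t$. For a variation $p$ and
$\varepsilon\ne0$, set
\[
A(\varepsilon,T)=\int_a^T
\frac{L[x_\star+\varepsilon p]-L[x_\star]}{\varepsilon}\,\nabla t,
\qquad
V(\varepsilon,T)=\inf_{T'\ge T}\varepsilon A(\varepsilon,T').
\]

We work with the regularity used in \cite{DT}. It is assumed there that $L_v$
and $g_v$ are nabla differentiable. It is also taken for granted there that the
integrands and their partial derivatives are ld-continuous along paths, and
that integrals over bounded intervals can be differentiated with respect to
$\varepsilon$ under the integral sign. Thus the first variation
$D_T(p):=\lim_{\varepsilon\to0}A(\varepsilon,T)$ is
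\begin{equation}
\label{eq:variation}
D_T(p)=\int_a^T\left[L_x\cdot p^\rho+L_v\cdot p^\nabla
+L_z\int_a^t\left(g_x\cdot p^\rho+g_v\cdot p^\nabla\right)\nabla\tau
\right]\nabla t .
\end{equation}
These tacit properties hold, for instance, when $L$, $g$ and the above partial
derivatives are jointly continuous, since the difference quotients then
converge uniformly on $[a,T]$. If $a$ is dense, derivatives at $a$ are taken
within $[a,+\infty[$; they agree with the two-sided ones whenever those exist.

The hypotheses of \cite[Theorem~3.4]{DT} are as follows.
\begin{enumerate}
\item[(H1)] For each $T$, the quotient $V(\varepsilon,T)/\varepsilon$
has a limit as $\varepsilon\to0$.
\item[(H2)] This quotient converges as $T\to\infty$,
uniformly in $\varepsilon$.
\item[(H3)] For each $T$, some sequence $A(\varepsilon,T'_k)$ converges to
$\inf_{T'\ge T}A(\varepsilon,T')$, uniformly in $\varepsilon$.
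\end{enumerate}
As in the proof given in \cite{DT}, they are understood to hold for every
variation $p$ (for $p=0$ alone they say nothing). We use only (H1).

\begin{lemma}
\label{lem:finite}
If a variation $p$ satisfies \textup{(H1)}, then $D_T(p)=0$ for every $T$.
\end{lemma}

\begin{proof}
We have
\[
V(\varepsilon,T)\le0
\qquad\text{and}\qquad
V(\varepsilon,T)\le\varepsilon A(\varepsilon,T).
\]
The first inequality holds because $V(\varepsilon,T)$ is nondecreasing in $T$
and, by Definition~\ref{def:weak}, has a nonpositive limit as $T\to\infty$.
For the second, take $T'=T$ in the infimum.

By the first inequality, $V(\varepsilon,T)/\varepsilon$ is nonpositive for
$\varepsilon>0$ and nonnegative for $\varepsilon<0$, so the limit in (H1) is
zero. Now divide the second inequality by $\varepsilon$. Letting
$\varepsilon\to0^+$ gives $D_T(p)\ge0$, and letting $\varepsilon\to0^-$ gives
$D_T(p)\le0$.
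\end{proof}

\begin{theorem}
\label{thm:main}
Let $x_\star$ be a weak maximizer of \eqref{eq:problem}, and let
\textup{(H1)} hold for every variation. Then the Euler--Lagrange equations
\begin{multline}
\label{eq:EL}
\lim_{T\to\infty}\inf_{T'\ge T}\left\{
g_x(t)\int_{\rho(t)}^{T'}L_z\,\nabla\tau
-\left(g_v(t)\int_{\rho(t)}^{T'}L_z\,\nabla\tau\right)^{\nabla}\right\}\\
+L_x(t)-L_v^\nabla(t)=0
\end{multline}
hold for all $t\ge a$ if $a$ is dense, and for all $t>\sigma(a)$ otherwise.
Moreover,
\begin{equation}
\label{eq:TC}
\lim_{T\to\infty}\inf_{T'\ge T}\Bigl\{x_\star(T')\cdot
\bigl[L_v(T')+g_v(T')\nu(T')L_z(T')\bigr]\Bigr\}=0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $T$ and introduce the ld-continuous functions
\begin{gather*}
\lambda(t)=\int_{\rho(t)}^T L_z\,\nabla\tau,\qquad
P=L_x+\lambda g_x,\qquad Q=L_v+\lambda g_v,\\
E(t)=Q(t)+\int_t^T P\,\nabla\tau .
\end{gather*}
Apply the first formula of \eqref{eq:parts} to the term of
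\eqref{eq:variation} containing $L_z$, and then the second formula to
$P\cdot p^\rho$. By Lemma~\ref{lem:finite}, every variation $p$ satisfies
\[
0=D_T(p)=\int_a^T\left(P\cdot p^\rho+Q\cdot p^\nabla\right)\nabla t
=\int_a^T E\cdot p^\nabla\,\nabla t .
\]
The variation $p(t)=\int_a^t E\,\nabla\tau$ gives $\int_a^T|E|^2\,\nabla t=0$.
Hence, by \eqref{eq:square},
\begin{equation}
\label{eq:key}
Q(t)=-\int_t^T P\,\nabla\tau\qquad\text{for all } t\in\,]a,T].
\end{equation}

At $t=T$ this reads $L_v(T)+g_v(T)\nu(T)L_z(T)=0$, by item~5 of
Theorem~\ref{thm:calculus}. As $T$ is arbitrary, \eqref{eq:TC} follows.

If $\sigma(a)<t<T$, then $]a,T]$ contains both $\rho(t)$ and a neighborhood
of $t$, so \eqref{eq:key} shows that $Q^\nabla(t)$ exists and equals $P(t)$.
If $a$ is dense, \eqref{eq:key} extends to $t=a$ by continuity, and the same
conclusion holds there. Since $L_v$ is nabla differentiable, at all these
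points
\[
\lambda g_x-(\lambda g_v)^\nabla=L_v^\nabla-L_x .
\]
As $T$ is arbitrary, the expression in braces in \eqref{eq:EL} equals
$L_v^\nabla(t)-L_x(t)$ for every $T'>t$. This proves \eqref{eq:EL}.
\end{proof}

The proof shows that the limits in \eqref{eq:EL} and \eqref{eq:TC} can be
dropped, both conditions being exact at finite horizons. This also reveals how
restrictive (H1) is: the square bracket in \eqref{eq:TC} must vanish at every
$T'>a$.

In \cite{DT}, equations \eqref{eq:EL} are asserted on $[a,+\infty[$ whether or
not $a$ is dense. The next example shows that the range of $t$ in
Theorem~\ref{thm:main} is the largest possible on every time scale,
even under (H1)--(H3).

\begin{example}
\label{ex:endpoint}
Suppose that $a$ is not dense. Then $\sigma(a)$ is left-scattered, so the
indicator function $\varphi$ of $]-\infty,\sigma(a)]$ is ld-continuous.
Take $n=1$, $g=0$ and $L(t,u,v,w)=\varphi(t)u$. For every admissible $x$ and
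every $T$ we have $\int_a^T L[x]\,\nabla t=(\sigma(a)-a)x_a$. Hence every
admissible path is a weak maximizer, $A\equiv0$, and (H1)--(H3) hold.
But \eqref{eq:EL} reduces to $\varphi(t)=0$, which is false at $t=a$ and at
$t=\sigma(a)$.
\end{example}

We turn to the integral form of the equations, which is the subject of
\cite[Theorem~3.5]{DT}. Here it needs no separate argument.

\begin{corollary}
\label{cor:integral}
With the hypotheses of Theorem~\ref{thm:main}, for $a<t\le T$ one has
\begin{multline}
\label{eq:integral}
\int_t^T g_x(\tau)\int_{\rho(\tau)}^T L_z(s)\,\nabla s\,\nabla\tau
+g_v(t)\int_{\rho(t)}^T L_z\,\nabla\tau\\
+L_v(t)-\int_a^t L_x\,\nabla\tau=-\int_a^T L_x\,\nabla\tau .
\end{multline}
In particular, the componentwise lower limit of the left-hand side as
$T\to\infty$ is an element of $[-\infty,+\infty]^n$ independent of $t>a$.
\end{corollary}

\begin{proof}
Substitute the definitions of $P$ and $Q$ in \eqref{eq:key}.
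\end{proof}

It is claimed in \cite[Theorem~3.5]{DT} that this lower limit is finite, and
that $\liminf_{T\to\infty}x_\star(T)\cdot\int_a^T L_x\,\nabla\tau=0$.
Both claims can fail under (H1)--(H3).

\begin{example}
\label{ex:second}
Take $\T=\R$, $n=1$, $a=0$, $x_a=1$, $g(t,u,v)=v$ and $L(t,u,v,w)=u-w-1$.
Every admissible path has $z=x-1$ and $L[x]\equiv0$. So $x_\star\equiv1$ is a
weak maximizer, $A\equiv0$, and (H1)--(H3) hold. Since $L_x=1$, both sides of
\eqref{eq:integral} equal $-T$ and tend to $-\infty$, while
$x_\star(T)\int_0^T L_x\,d\tau=T$ tends to $+\infty$.
\end{example}

% --------------------------------

\end{document}
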